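\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27truemm]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\un}[1]{\langle #1\rangle}
\newcommand{\Lev}{\operatorname{Lev}}

\title{Matching with regional constraints:\\ A uniform equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aoi (2025) showed that the deferred acceptance (DA) algorithm reproduces the outcome of the flexible deferred acceptance (FDA) algorithm once hospital capacities are fitted to that outcome. The fitted market changes with the preferences. We show that, if auxiliary agents may be added, one ordinary market serves for all preferences, and every hospital keeps its physical capacity. For the FDA algorithm of Kamada and Kojima (2015), it suffices to add two doctors per seat and one hospital per hospital and per region. More generally, for FDA algorithms that ration seats by a substitutable and consistent function of the numbers of applicants, we give a necessary and sufficient condition for such a market to exist. The condition holds when the rationing is the unique optimum of a network flow problem. It can fail under a single regional cap, even with the law of aggregate demand.
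\end{abstract}

{\small\noindent\textbf{\textit{JEL---}} C78, D47.}

\section{Introduction}

The deferred acceptance (DA) algorithm of Gale and Shapley (1962) takes the number of seats at each hospital as given. Under a regional cap, this number is itself a decision, and a good decision depends on where doctors apply. The flexible deferred acceptance (FDA) algorithm of Kamada and Kojima (2015) therefore moves seats between hospitals as applications arrive. Aoi (2025, Theorem 2) connected the two algorithms: if each hospital's capacity is set to the number of doctors it receives under FDA, then DA returns the FDA matching.

That equivalence holds one preference profile at a time, and adjusting capacities alone cannot achieve more. Take two hospitals with one seat each and a joint cap of one. A lone doctor who lists a single hospital is placed there by FDA, whichever hospital she lists. Fixed capacities that respect the cap must close one of the two. The right capacities become known only after the preferences do.

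This paper asks whether the market can be chosen \textit{before} the preferences. We allow auxiliary doctors and hospitals with fixed lists, and we run the ordinary DA algorithm with no regional caps. For the algorithm of Kamada and Kojima (2015), a market of linear size reproduces FDA at every profile (Theorem 1). Our main result, Theorem 2, contains Aoi's theorem and settles the question for every substitutable and consistent rule that rations seats by numbers of applicants. Every enlarged market of our kind implements some FDA algorithm, and an identity between set functions describes exactly which ones arise. The identity is a real restriction. Theorem 3 classifies a family of rules for one region with a cap of three. Aoi's equivalence holds for all of them, while the uniform equivalence fails for almost all.

Several papers treat capacities as a design variable. Fragiadakis and Troyan (2017) adjust quotas in response to submitted preferences, and Kumano and Kurino (2022) and Afacan, Dur and Van der Linden (2024) look for seat distributions with good welfare properties. Kamada and Kojima (2018) and Kojima, Tamura and Yokoo (2018) merge all hospitals into one agent in the contracts model of Hatfield and Milgrom (2005). That representation does not depend on the doctors' preferences, but it moves the constraints into a nonresponsive choice function. In our markets every agent has only a list and a capacity. Kominers and S\"onmez (2016) use an auxiliary one-to-one market for slot-specific priorities. With money, the analogous question is whether all gross substitutes valuations are endowed assignment valuations, which Ostrovsky and Paes Leme (2015) answered negatively.

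Our characterization builds on the correspondence between stable matchings and networks of comparators (Mayr and Subramanian 1992; Subramanian 1994). It can be read as describing a comparator circuit that borrows values and returns them, in the spirit of the catalytic circuits of Robere and Zuiddam (2021). Other borrowed devices are credited where they are used.

Section 2 gives the model, the two algorithms, the results and the proofs. Section 3 discusses their scope.

\section{Matching with regional constraints}

\subsection{Model}

Fix a finite set $H$ of hospitals with positive integer \textbf{capacities} $q_h$, and put $Q=\sum_h q_h$. A \textbf{profile} consists of a finite set $D$ of doctors, a strict list of acceptable hospitals for each doctor, and a strict list of acceptable doctors for each hospital. Hospitals have responsive preferences. We delete pairs that are not mutually acceptable, and we identify a matching $\mu$ with its set of pairs. Its \textbf{distribution} is $\xi(\mu)=(|\mu_h|)_{h\in H}$. Let $X(\mu)$ be the set of acceptable pairs $(d,h)$ with $h\succeq_d\mu_d$.

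Let $W=\{w\in\mathbb Z^H:0\le w\le q\}$ and $|w|=\sum_h w_h$. A set $X$ of pairs generates the \textbf{demand vector} $w(X)\in W$ with $w_h(X)=\min\{q_h,|X_h|\}$, where $X_h$ is the set of pairs of $X$ involving $h$. We say that $w$ demands the \textbf{seat} $(h,k)$ if $1\le k\le w_h$.

\begin{definition}
A \textbf{rationing rule} is a map $c:W\to W$ with $c(w)\le w$ that satisfies
\begin{itemize}
\item[(S)] \textbf{substitutability}: if $w\le v$, then $c_h(w)\ge\min\{c_h(v),w_h\}$ for all $h$;
\item[(C)] \textbf{consistency}: if $c(v)\le w\le v$, then $c(w)=c(v)$.
\end{itemize}
\end{definition}

These conditions follow Kamada and Kojima (2018). We do not assume the \textbf{law of aggregate demand}, which says that $w\le v$ implies $|c(w)|\le|c(v)|$. That law and (S) together imply (C), because (S) gives $c(w)\ge c(v)$ whenever $c(v)\le w\le v$.

Let $C(X)$ consist of the $c_h(w(X))$ best pairs of $X_h$, according to $h$, for every $h$. A matching $\mu$ is \textbf{$c$-stable} if $C(X(\mu))=\mu$. Equivalently, each hospital prefers its doctors to all those who would like to move to it, and $\xi(\mu)=c(w(X(\mu)))$.

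\subsection{The DA algorithm and extensions of the market}

An \textbf{ordinary market} has strict lists, hospital capacities and no further constraints.

\begin{algorithm}[DA]
While some doctor is not held and has not exhausted her list, one such doctor applies to the next hospital on her list. If that hospital is now over capacity, it rejects the worst doctor it has.
\end{algorithm}

We use three classical facts about ordinary markets (Gale and Shapley 1962; McVitie and Wilson 1971; Roth and Sotomayor 1990, Chapter 5).
\begin{itemize}
\item[(D1)] In any order of applications, DA returns the doctor-optimal stable matching.
\item[(D2)] All stable matchings match the same doctors and have the same distribution.
\item[(D3)] If each hospital is replaced by unit-capacity copies, listed consecutively in a common order, the stable matchings of the two markets correspond, with the same doctors matched.
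\end{itemize}

\begin{definition}
An \textbf{extension} adds finitely many auxiliary doctors and hospitals with fixed lists and capacities. Auxiliary hospitals list only auxiliary doctors. Each $h\in H$ keeps its capacity $q_h$, and it receives one fixed list of auxiliary doctors to place above its real doctors and another to place below them. The lists of real doctors are unchanged.
\end{definition}

An extension turns every profile into an ordinary market. It does not depend on $D$ or on the preferences of either side.

\subsection{The FDA algorithm}

\begin{algorithm}[FDA with rule $c$]
While some doctor is not held and has not exhausted her list, one such doctor applies to the next hospital on her list. If $Y$ consists of the held pairs and the new application, then $C(Y)$ is held and the rest of $Y$ is rejected.
\end{algorithm}

An extension \textbf{represents} $c$ if, at every profile, DA in the extended market gives every real doctor the same assignment as FDA with rule $c$.

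\begin{example}[The rule of Kamada and Kojima (2015)]\label{ex:kk}
The hospitals are partitioned into regions $r\in R$ with caps $q_r$. They have target capacities $\bar q_h\le q_h$ whose sum in each region is at most its cap. Order the seats of a region as follows: first the seats $(h,k)$ with $k\le\bar q_h$, by increasing $k$; then the seats $(h,\bar q_h+1)$ in a given order of hospitals; then the seats $(h,\bar q_h+2)$; and so on. Each region $r$ grants its demanded seats in this order, up to $q_r$ of them. This is a rationing rule, and it gives the FDA algorithm studied by Aoi (2025).
\end{example}

\begin{example}[Network rules]\label{ex:net}
Take a directed graph without loops whose nodes include $H$ and a sink with no outgoing arcs. Parallel arcs are allowed, and each arc $a$ has an integer benefit $\beta_a$. A \textbf{flow} with supply $y\in W$ is a set of arcs with net outflow $y_h$ at each $h\in H$ and zero at every other node except the sink. Let $V(y)$ be the largest total benefit of such a flow, or $-\infty$ if there is none. If for each $w\in W$ the function $V$ has a unique maximizer $c(w)$ on $\{y:0\le y\le w\}$, we call $c$ a \textbf{network rule}.

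For a hierarchy of regions, join each hospital or region to its parent (or to the sink) by as many arcs as its cap, with decreasing benefits. This covers every sum of integer-valued concave functions of hospital and regional totals that has unique maximizers. Other graphs describe, for instance, hospitals that can charge a position to any one of several funding pools.
\end{example}

The next example shows how a fixed market can move a seat.

\begin{example}
Hospitals $1$ and $2$ have one seat each and a joint cap of one, with precedence for hospital $2$. Add unit-capacity hospitals $r,e_1,e_2$ and doctors $s_1,s_2,b_1,b_2$. For $h=1,2$, the lists are
\begin{gather*}
s_h:\ h,\ r,\ e_h,\qquad b_h:\ e_h,\ h,\\
h:\ b_h,\ \text{real doctors},\ s_h,\qquad e_h:\ s_h,\ b_h,\qquad r:\ s_2,\ s_1.
\end{gather*}
A real applicant to $1$ displaces $s_1$, who is held by $r$. If a real doctor now applies to $2$, then $s_2$ takes $r$ from $s_1$. In turn $s_1$ takes $e_1$ from $b_1$, and $b_1$ takes the seat of hospital $1$ from the real applicant, as FDA requires.
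\end{example}

\subsection{The uniform equivalence}

We first state the result for the two classes of rules above.

\begin{theorem}\label{T:rules}
\begin{itemize}
\item[(a)] The rule of Example \ref{ex:kk} is represented by an extension with $|H|+|R|$ auxiliary hospitals and $2Q$ auxiliary doctors, each of whom lists at most three hospitals.
\item[(b)] Every network rule is a rationing rule. It is represented by an extension whose size is polynomial in $Q$, the number of arcs and $\max_a|\beta_a|$.
\end{itemize}
At every profile, the stable matchings of these extensions, restricted to real doctors, are exactly the $c$-stable matchings.
\end{theorem}

For an arbitrary rule $c$, define its \textbf{slack} on a nonempty set $T\subseteq W$ by
\[
N_c(T)=\min_{w\in T}|c(w)|+\sum_h\min_{w\in T}\bigl(w_h-c_h(w)\bigr)-\sum_h\min_{w\in T}w_h .
\]
This counts the placements and rejections that are certain when demand lies in $T$, less the applications that are certain. A pair $A,B\subseteq W$ \textbf{splits} $T$ if $T\subseteq A\cup B$, $T\not\subseteq A$ and $T\not\subseteq B$. Let $\sigma_{A,B}(T)$ be $1$ in this case and $0$ otherwise. A \textbf{sum of splits} is a finite, possibly empty, sum of such functions, with repetitions allowed.

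\begin{theorem}\label{T:main}
\begin{itemize}
\item[(a)] Let $\mu$ be the FDA outcome for any rationing rule and profile. DA with capacities $p\in W$ returns $\mu$ if and only if $p_h\ge|\mu_h|$ for all $h$, with equality at every hospital that rejects a doctor during FDA.
\item[(b)] Every extension represents exactly one rationing rule.
\item[(c)] A rationing rule $c$ is represented by some extension if and only if $N_c$ is a sum of splits. In that case the extension can be chosen so that, at every profile, its stable matchings restrict to exactly the $c$-stable matchings.
\end{itemize}
\end{theorem}

Aoi's theorem is part (a) for Example \ref{ex:kk} and $p=\xi(\mu)$. That paper also indicates a generalization under substitutability and the law of aggregate demand. Part (a) is a modest refinement, proved by the same use of optimality in two markets. The substance lies in parts (b) and (c).

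We apply the criterion in both directions to the following family. Let $\Gamma$ be a graph on $K=\{1,\dots,n\}$, where $n\ge3$. One region with a cap of three contains the hospitals in $K$ and two more, $z$ and $z'$, all with one seat. The rule $c_\Gamma$ grants demanded seats in the order $1,\dots,n,z,z'$ up to the cap, with one exception. If the hospitals with demand are exactly $i,j,z,z'$ and $ij$ is an edge of $\Gamma$, then $z'$ is served in place of $z$.

\begin{theorem}\label{T:graph}
For every $\Gamma$, the map $c_\Gamma$ is a rationing rule with $|c_\Gamma(w)|=\min\{3,|w|\}$. It is represented by an extension if and only if $\Gamma$ has no induced path on four vertices.
\end{theorem}

In a uniformly random graph, disjoint quadruples of vertices induce paths independently, each with probability $3/16$. The share of representable rules in this family therefore tends to zero as $n$ grows.

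\subsection{Proofs}

We prove Theorem \ref{T:main} first, since the other two proofs use its constructions.

\begin{proof}[Proof of Theorem \ref{T:main}]
\textbf{Optimality of FDA.} We recall the argument of Hatfield and Milgrom (2005) in our notation. For $X\subseteq X'$,
\begin{equation}\label{e:choice}
C(X')\cap X\subseteq C(X),\qquad\text{and}\qquad C(X')\subseteq X\ \Rightarrow\ C(X)=C(X').
\end{equation}
For the first claim, a pair of $C(X')\cap X_h$ has rank at most $\min\{c_h(w(X')),w_h(X)\}$ in $X_h$, so (S) applies. The second follows from (C). Together they give $C(C(X)\cup Y)=C(X\cup Y)$ for all $X,Y$. Hence FDA always holds $C(X)$, where $X$ is the set of all applications so far. At termination with outcome $\mu$ we have $X=X(\mu)$, so $\mu$ is $c$-stable.

Let $\nu$ be any $c$-stable matching. As long as $X\subseteq X(\nu)$, no pair of $\nu$ is rejected, by (\ref{e:choice}), so the next application also lies in $X(\nu)$. Thus $X(\mu)\subseteq X(\nu)$, and $\mu$ is the doctor-optimal $c$-stable matching.

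\medskip\noindent\textbf{Part (a).} A doctor rejected by $h$ prefers $h$ to her final assignment, and $h$ ranks her below all of $\mu_h$. The stated condition on $p$ is therefore equivalent to the stability of $\mu$ under capacities $p$, and so it is necessary.

Suppose it holds, and let $\nu$ be the DA outcome under $p$. By (D1), $X(\nu)\subseteq X(\mu)$. By (D2), $\xi(\nu)=\xi(\mu)$. Hence
\[
c(w(X(\mu)))=\xi(\nu)\le w(X(\nu))\le w(X(\mu)),
\]
and (C) gives $c(w(X(\nu)))=\xi(\nu)$. Since $\nu$ is stable under $p$, it follows that $\nu$ is $c$-stable. Optimality of $\mu$ now gives $\nu=\mu$.

\medskip\noindent\textbf{Part (b).} Fix an extension. The \textbf{test profile} for $w\in W$ has one doctor for each demanded seat $(h,k)$. She lists only $h$, and $h$ prefers smaller $k$. Let $c(w)$ be the distribution of real doctors under DA in the extension at this profile. FDA with a rule $c'$ gives the distribution $c'(w)$ there, so no rule other than $c$ can be represented.

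For $w\le v$, (D1) lets us finish the run for $w$ and then admit the additional doctors of $v$. Rejected test doctors stay rejected, which gives (S). The total number of occupied seats does not fall, and unmatched auxiliary doctors stay unmatched, so $|c(w)|\le|c(v)|$. Thus $c$ is a rationing rule.

Now take any profile and any set $X$ of acceptable pairs. Regard each $(d,h)\in X$ as a separate doctor who lists only $h$ and has the rank of $d$. Then DA in the extension retains exactly $C(X)$. Indeed, the best $w_h(X)$ applicants to each $h$ form a test profile, stability ensures that those retained are the best among them, and any others who apply afterwards are rejected at once.

Finally, run DA at the actual profile, letting the auxiliary doctors finish their applications before each new real application. After the real applications $X$, and the auxiliary ones that follow, the history is a complete run for the separated doctors of $X$. So $C(X)$ is held, exactly as in FDA.

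\medskip\noindent\textbf{Part (c).} A \textbf{gadget} for $c$ is an ordinary market $G$ with one distinguished doctor $s_{h,k}$, called a \textbf{sensor}, for each seat $(h,k)$, and with pairwise disjoint sets of doctors $O_h$, $h\in H$. These sets may contain sensors. Let $G(w)$ be obtained by deleting the sensors with $k>w_h$. We require that, for each $w\in W$, a stable matching of $G(w)$ leave unmatched exactly $w_h-c_h(w)$ of the members of $O_h$ that are present, for every $h$. By (D2), it does not matter which stable matching is used.

An extension that represents $c$ gives a gadget: take the test doctors as sensors, and let $O_h$ consist of the sensors of $h$. Step 1 proves the converse, with the claim on stable matchings. Steps 2 and 3 show that a gadget exists exactly when $N_c$ is a sum of splits.

\medskip\noindent\textbf{Step 1. From a gadget to an extension.} For each $h$, add to $G$ a hospital $e_h$ of capacity $q_h$, and $q_h$ doctors called \textbf{blockers}, each with the list $e_h,h$. Put $h$ at the top of the list of each $s_{h,k}$. Put $e_h$ at the bottom of the list of each member of $O_h$. The hospital $e_h$ ranks $O_h$ above the blockers, and $h$ has the list
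\[
\text{blockers},\quad\text{real doctors},\quad s_{h,q_h},\dots,s_{h,1}.
\]
Unspecified orders are fixed arbitrarily.

Let $\tau$ be stable in the extended market, and let $\mu$ be its restriction to real doctors. The $q_h$ sensors of $h$ rank it first. So $h$ is full, and for some $v\in W$ the sensors it holds are those with $k>v_h$. If doctors at the hospitals $e_h$ are regarded as unmatched, $\tau$ induces a stable matching of $G(v)$. This leaves $v_h-c_h(v)\le q_h$ members of $O_h$ unmatched, and by stability all of them are at $e_h$. The hospital $e_h$ is full, since its $q_h$ blockers rank it first. Hence exactly $v_h-c_h(v)$ blockers are not at $e_h$, and stability places them at $h$. Counting the seats of $h$,
\[
q_h=(v_h-c_h(v))+|\mu_h|+(q_h-v_h),
\]
so $\xi(\mu)=c(v)$. Put $w=w(X(\mu))$. If $v_h<q_h$, then $h$ holds a sensor, so no real doctor wishes to move to $h$, and $w_h=|\mu_h|\le v_h$. Thus $c(v)\le w\le v$, and (C) gives $c(w)=\xi(\mu)$. By stability of $\tau$, each $h$ prefers its real doctors to those who wish to move to it. Hence $\mu$ is $c$-stable.

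Conversely, let $\mu$ be $c$-stable and $w=w(X(\mu))$. Put $v_h=q_h$ if $c_h(w)<w_h$, and $v_h=w_h$ otherwise. In the first case (S) gives $c_h(v)<w_h$, and in the second $c_h(v)\le v_h=w_h$. By (C), $c(v)=c(w)=\xi(\mu)$. Extend $\mu$ as follows. Place the sensors with $k>v_h$ at $h$, and take a stable matching of $G(v)$. Send its $v_h-c_h(v)$ unmatched members of $O_h$ to $e_h$. Fill the rest of $e_h$ with its best blockers, and send the other blockers to $h$.

Every $h$ and every $e_h$ is now exactly full. Each prefers those it holds to every auxiliary doctor who wishes to move to it. No hospital of $G$ is in a blocking pair. If a real doctor wishes to move to $h$, then $|X(\mu)_h|>|\mu_h|$, so $c_h(w)<w_h$ or $w_h=q_h$. In both cases $v_h=q_h$, and $h$ holds only blockers and better real doctors. The extended matching is therefore stable.

The stable matchings thus restrict to exactly the $c$-stable ones. The DA outcome restricts to the doctor-optimal one, which is the FDA outcome.

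\medskip\noindent\textbf{Uncrossing.} For $A\subseteq W$, let $\un{A}$ be the function on nonempty sets $T\subseteq W$ that is $1$ if $T\subseteq A$ and $0$ otherwise. Extend this notation additively to multisets of sets. Then
\[
\sigma_{A,B}=\un{A\cup B}+\un{A\cap B}-\un{A}-\un{B}.
\]
So \textbf{uncrossing} two members $A,B$ of a multiset $\mathcal A$, that is, replacing them by $A\cup B$ and $A\cap B$, adds a split to $\un{\mathcal A}$. For $f:W\to\mathbb Z_+$, let $\Lev(f)$ be the multiset of the nonempty sets $\{w:f(w)\ge k\}$, $k\ge1$. Then $\un{\Lev(f)}(T)=\min_T f$.

If the indicators of the members of $\mathcal A$ sum to $f$, repeated uncrossing turns $\mathcal A$ into $\Lev(f)$ and some empty sets. Indeed, uncrossing a non-nested pair preserves $f$ and increases $\sum_{A\in\mathcal A}|A|^2$, so the process ends in a chain. We call this \textbf{sorting} $\mathcal A$.

Writing $+$ for the union of multisets, put
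\[
\mathcal I=\sum_h\Lev(w_h),\qquad \mathcal O=\Lev(|c|)+\sum_h\Lev(w_h-c_h).
\]
Then $N_c=\un{\mathcal O}-\un{\mathcal I}$. The functions $\un{A}$ with $A\neq\emptyset$ are linearly independent, being triangular with respect to inclusion. Hence $N_c=\sum_t\sigma_{A_t,B_t}$ holds if and only if, ignoring empty sets,
\begin{equation}\label{e:multi}
\mathcal I+\sum_t\{A_t\cup B_t,\ A_t\cap B_t\}=\mathcal O+\sum_t\{A_t,B_t\}.
\end{equation}

\medskip\noindent\textbf{Step 2. From a gadget to splits.} By (D3), assume that all hospitals of $G$ have one seat. Fix a stable matching $\nu^w$ of each $G(w)$. For each acceptable pair $e=(d,j)$ of $G$, let
\[
A_e=\{w: d\text{ is present and } j\succeq_d\nu^w_d\},\qquad B_e=\{w:\nu^w_j\succ_j d\}.
\]
Stability gives
\[
A_e\cap B_e=\{w: d\text{ is present and } j\succ_d\nu^w_d\},\qquad A_e\cup B_e=\{w:\nu^w_j\succeq_j d\}.
\]
So the terms $\un{A_e\cap B_e}-\un{A_e}$ telescope along each doctor's list, and the terms $\un{A_e\cup B_e}-\un{B_e}$ telescope along each hospital's list. We obtain
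\[
\sum_e\sigma_{A_e,B_e}=\sum_d\un{U_d}+\sum_j\un{M_j}-m-\un{\mathcal I}.
\]
Here $U_d$ is the set of $w$ at which $d$ is present and unmatched, $M_j$ is the set of $w$ at which $j$ is matched, and $m$ is the number of doctors who are not sensors.

The indicators of all the $U_d$ and $M_j$ sum to $m+|w|$, the number of doctors present. Those of the $U_d$ with $d\in O_h$ sum to $w_h-c_h(w)$. Those of the remaining sets therefore sum to $m+|c(w)|$. Sorting each of these $|H|+1$ groups adds further splits and turns the right side into $N_c$.

\medskip\noindent\textbf{Step 3. From splits to a gadget.} Suppose (\ref{e:multi}) holds. Discard the nested pairs, whose splits vanish. Pair the nonempty members of the left side bijectively with equal members of the right side, their \textbf{partners}. Create a hospital $g_t$ of capacity two for each $t$. Create a doctor for each member $S$ of the left side, counted with multiplicity and including empty ones, and call $S$ her \textbf{label}.
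\begin{itemize}
\item The doctor of $\{w:w_h\ge k\}\in\mathcal I$ is the sensor $s_{h,k}$.
\item The doctors of $A_t\cup B_t$ and $A_t\cap B_t$ have $g_t$ as their \textbf{home}.
\item If the partner of a doctor's label is $A_u$ or $B_u$, then $g_u$ is her \textbf{destination}. If it comes from $\Lev(w_h-c_h)$, she belongs to $O_h$.
\end{itemize}
Each doctor lists her home, if any, and then her destination, if any. These differ because no pair is nested. The hospital $g_t$ ranks first the two doctors whose destination it is, then the doctor of $A_t\cap B_t$, then the doctor of $A_t\cup B_t$.

Given $w$, call a doctor active if her label contains $w$. Inactive sensors are absent. Assign the other inactive doctors to their homes. Assign active doctors to their destinations, and leave those without one unmatched. If exactly $k$ of $A_t,B_t$ contain $w$, then $g_t$ gains $k$ of its top two doctors and loses its bottom $k$. So it is full. The only doctors who wish to move to it are the $k$ it lost, and it ranks them below those it holds. The matching is stable, and it leaves exactly $w_h-c_h(w)$ members of $O_h$ unmatched.
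\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rules}]
By Step 1 above, it suffices to construct gadgets.

\medskip\noindent\textbf{Part (a).} For each region $r$, take one hospital of capacity $q_r$. The sensors of the region list only this hospital, which ranks them in the order of their seats. Let $O_h$ consist of the sensors of $h$. This is a gadget by the definition of the rule. Step 1 adds $|H|$ hospitals and $Q$ blockers, and gives each sensor a list of length three.

\medskip\noindent\textbf{Part (b).} Uniqueness of the maximizer gives (C). To check (S), let $w\le v$, and let $x,x'$ be optimal flows with supplies $y=c(w)$ and $y'=c(v)$. Suppose that $y_h<\min\{y'_h,w_h\}$. Direct the arcs of $x'\setminus x$ forward and those of $x\setminus x'$ backward. In this graph $h$ has positive net outflow, so a path leads from $h$ to a node with negative net outflow. That node is the sink or a hospital $h'$ with $y'_{h'}<y_{h'}$. Exchange the arcs of this path between $x$ and $x'$. The new flows have nonnegative supplies bounded by $w$ and $v$, respectively, and the same combined benefit. By uniqueness the first is strictly worse than $x$. So the second is strictly better than $x'$, a contradiction.

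\medskip\noindent\textbf{Step 1. An assignment problem.} Take as doctors the sensors and the arcs. Give the sink one slot per incoming arc, and every other node one slot per outgoing arc. A sensor of $h$ may take a slot of $h$, with weight $0$. An arc $a$ may take a slot of its tail, with weight $0$, or a slot of its head, with weight $\beta_a$.

Call the arcs and the slots outside the sink \textbf{mandatory}. An assignment that covers all of them defines a flow, consisting of the arcs assigned to their heads. Its supply at $h$ is the number of assigned sensors of $h$, and its benefit is the weight of the assignment. When the sensors demanded by $w$ are present, every flow with supply at most $w$ arises in this way.

Add $1+\sum_a|\beta_a|$ to the weight of a pair for each mandatory member it contains. All weights become positive. An assignment that misses a mandatory member is now worse than assigning every arc to its tail. Hence every maximum-weight assignment uses exactly $c_h(w)$ sensors of each $h$.

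\medskip\noindent\textbf{Step 2. Replacing weights by lists.} We use discrete salaries (Crawford and Knoer 1981) and the scaling argument of the auction algorithm (Bertsekas 1988). Let $\ell$ be the total number of doctors. Multiply all weights by $\ell+1$, and call the results $\alpha_{dj}$. For every admissible pair $(d,j)$ and $s\in\{0,\dots,\alpha_{dj}\}$, introduce a contract that pays $s$ to the doctor $d$ and $\alpha_{dj}-s$ to the slot $j$. Each agent accepts all its contracts and ranks them by payoff, with ties broken in a fixed way.

For any $w$, deferred acceptance over contracts yields a stable assignment $\nu$. Let $\pi$ denote its payoffs, with zero for unmatched agents. Every admissible pair with $d$ present satisfies $\pi_d+\pi_j\ge\alpha_{dj}-1$, since otherwise the contract with $s=\pi_d+1$ blocks. Summing over a maximum-weight assignment shows that the weight of $\nu$ is within $\ell$ of the maximum. Both are multiples of $\ell+1$, so $\nu$ has maximum weight. It leaves $w_h-c_h(w)$ present sensors of $h$ unmatched.

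\medskip\noindent\textbf{Step 3. Removing contracts.} We use a device of Cechl\'arov\'a and Fleiner (2005). For each contract $e$ between $d$ and $j$, add unit-capacity hospitals $g_e,g'_e$ and doctors $a_e,b_e$ with the lists
\[
a_e:\ g_e,\ j,\ g'_e,\qquad b_e:\ g'_e,\ g_e,\qquad g_e:\ b_e,\ d,\ a_e,\qquad g'_e:\ a_e,\ b_e.
\]
Replace $e$ by $g_e$ in the list of $d$, and by $a_e$ in the list of $j$. This is an ordinary market of polynomial size. Translate $\nu$ as follows.
\begin{itemize}
\item If $e$ is signed, match $(d,g_e)$, $(a_e,j)$ and $(b_e,g'_e)$. Of these doctors only $a_e$ wants one of the new hospitals, namely $g_e$, which prefers $d$.
\item If $d$ is present and prefers $e$ to her assignment, match $(b_e,g_e)$ and $(a_e,g'_e)$. Both new hospitals have their first choice, and $j$ prefers its match to $a_e$ because $\nu$ is stable.
\item Otherwise, match $(a_e,g_e)$ and $(b_e,g'_e)$. Both new doctors have their first choice, and $d$ is absent or does not want $g_e$.
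\end{itemize}
The result is stable and leaves the same sensors unmatched. With $O_h$ consisting of the sensors of $h$, we have a gadget.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:graph}]
Write $c=c_\Gamma$ and $E_h=\{w:w_h=1\}$. Let $L$ be the set of $w$ at which at least three members of $K$ have demand. Let $F$ consist of $L$ and those $w$ at which exactly two members of $K$ have demand and they form an edge. Define $F'$ in the same way with non-edges. Let $J_h$ be the set of $w$ at which $h$ has demand and is not served. For $i\in K$, this happens when $i$ and at least three earlier hospitals have demand. Also,
\[
J_z=E_z\cap F\cap(F'\cup E_{z'}),\qquad J_{z'}=E_{z'}\cap F'\cap(F\cup E_z).
\]
Every $J_h$ is closed upward, which gives (S). By construction $|c(w)|=\min\{3,|w|\}$, so the law of aggregate demand holds, and hence so does (C).

\medskip\noindent\textbf{Step 1. Necessity.} Suppose that four vertices induce a path and that $N_c$ is a sum of splits. Let $P$ consist of the six vectors at which the hospitals with demand are $z$, $z'$ and two of these four vertices. Identify each such vector with its pair of vertices. For each of the four vertices $i$, the \textbf{star} $S_i$ consists of the three pairs containing $i$. On subsets of $P$,
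\[
N_c=\un{P}+\un{F\cap P}+\un{F'\cap P}-\sum_i\un{S_i}.
\]
Both $F\cap P$ and $F'\cap P$ are paths with three edges, so neither contains a star. Thus $N_c(S_i)=0$ and $N_c(P)=1$.

Intersect all the pairs $A_t,B_t$ with $P$, and discard those that become nested. Then (\ref{e:multi}) holds with the four stars in place of $\mathcal I$ and $\{P,F\cap P,F'\cap P\}$ in place of $\mathcal O$. No pair splits a star, and some pair $A,B$ splits $P$. So each star lies in $A$ or in $B$. Any three stars cover $P$, so for a suitable naming $i,j,k,l$ of the vertices,
\[
A=S_i\cup S_j=P\setminus\{kl\},\qquad B=S_k\cup S_l=P\setminus\{ij\}.
\]
The set $Z=A\cap B$ has four elements and contains no star. It appears on the left of (\ref{e:multi}) and is none of $P$, $F\cap P$, $F'\cap P$. So it is a member of some non-nested pair $Z,Z^*$. The union $Z\cup Z^*$ strictly contains $Z$, so it is $A$, $B$ or $P$, and in each case it is a union of stars. None of these stars is split or lies in $Z$, so they all lie in $Z^*$. Hence $Z\subseteq Z^*$, a contradiction. By Theorem \ref{T:main}(c), no extension represents $c$.

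\medskip\noindent\textbf{Step 2. Sufficiency.} Suppose that $\Gamma$ has no induced path on four vertices. Then every set of at least two vertices can be divided into two nonempty parts with either all edges or no edges between them (Seinsche 1974). Divide $K$ recursively in this way, using $n-1$ divisions.

Start from $\mathcal I=\{E_h:h\in H\}$, and borrow $n+2$ copies of $L$ and one copy of
\[
Y=F\cap\bigl(E_{z'}\cup(E_z\cap F')\bigr).
\]
We uncross so as to produce all nonempty $J_h$ and recover all borrowed sets.
\begin{enumerate}
\item[(i)] Uncross each $E_i$, $i\in K$, with a copy of $L$. (Separating levels by a threshold in this way goes back to the slice functions of Berkowitz (1982).) Two copies of $L$ remain.
\item[(ii)] Sort $E_1\cap L$, $E_2\cap L$ and $E_3\cap L$. For $i=4,\dots,n$, sort $E_i\cap L$ with the three current sets, and put aside the smallest of the four. After stage $i$, the current sets consist of those $w\in L$ at which at least one, two and three of $1,\dots,i$ have demand, respectively. So the sets put aside are $J_4,\dots,J_n$, and we end with three copies of $L$.
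\item[(iii)] Process the sets $E_i\cup L$ along the divisions, from the bottom up. At each division, uncross the sets of the two parts and pass their union upward. The intersection consists of $L$ and those $w$ at which exactly two members of $K$ have demand, one in each part. Any two of these $n-1$ intersections meet in $L$. Sort those from divisions with all edges together with one remaining copy of $L$, and the others with the second copy. This gives $F$, $F'$ and $n-1$ copies of $L$. With (ii), all $n+2$ copies are recovered.
\item[(iv)] Uncross $Y$ with $E_z$. The intersection is $J_z$. Uncross the union with $F'$. The new intersection is $Y'=F'\cap(E_z\cup(E_{z'}\cap F))$. Symmetrically, uncrossing $Y'$ with $E_{z'}$ gives $J_{z'}$, and uncrossing their union with $F$ recovers $Y$.
\end{enumerate}
Remove the recovered sets. Uncrossing preserves the sum of indicators, so the indicators of the remaining sets other than the $J_h$ sum to $|c|$. Sorting them yields $\mathcal O$, up to empty sets. Thus $N_c=\un{\mathcal O}-\un{\mathcal I}$ is a sum of splits, and Theorem \ref{T:main}(c) applies.
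\end{proof}

\section{Discussion}

Aoi (2025) interprets FDA as a way of designing capacities for DA. Theorem \ref{T:rules} shows that DA can do this design itself, in a market fixed before any preferences are reported. The representation covers all $c$-stable matchings, so methods for ordinary markets apply directly. For example, under the rule of Kamada and Kojima (2015), a $c$-stable matching of minimum total rank can be found in polynomial time. One applies the weighted version of the algorithm of Irving, Leather and Gusfield (1987) to the extension, with zero weight on auxiliary pairs.

The negative half of Theorem \ref{T:graph} does not depend on where the auxiliary doctors are ranked. Its proof excludes every gadget, and hence every fixed ordinary market in which each test doctor, when present, participates with one fixed list. Substitutability and the law of aggregate demand, the conditions proposed at the end of Aoi's paper, therefore give the equivalence at each profile but do not give it uniformly.

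The criterion of Theorem \ref{T:main}(c) is decidable, although the definition of an extension places no bound on its size. Every non-nested pair splits some two-element set, so a decomposition of $N_c$ has at most $\sum_{|T|=2}N_c(T)$ nonzero terms. We do not know whether the criterion can be tested efficiently, or whether the dependence on the benefits in Theorem \ref{T:rules}(b) can be removed.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Afacan, M. O., Dur, U. and Van der Linden, M. (2024). Capacity design in school choice. \textit{Games and Economic Behavior} 146.

Aoi, E. N. (2025). Matching with regional constraints: An equivalence. arXiv:2504.17467.

Berkowitz, S. J. (1982). On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Bertsekas, D. P. (1988). The auction algorithm: A distributed relaxation method for the assignment problem. \textit{Annals of Operations Research} 14.

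Cechl\'arov\'a, K. and Fleiner, T. (2005). On a generalization of the stable roommates problem. \textit{ACM Transactions on Algorithms} 1.

Crawford, V. P. and Knoer, E. M. (1981). Job matching with heterogeneous firms and workers. \textit{Econometrica} 49.

Fragiadakis, D. and Troyan, P. (2017). Improving matching under hard distributional constraints. \textit{Theoretical Economics} 12.

Gale, D. and Shapley, L. S. (1962). College admissions and the stability of marriage. \textit{American Mathematical Monthly} 69.

Hatfield, J. W. and Milgrom, P. R. (2005). Matching with contracts. \textit{American Economic Review} 95.

Irving, R. W., Leather, P. and Gusfield, D. (1987). An efficient algorithm for the ``optimal'' stable marriage. \textit{Journal of the ACM} 34.

Kamada, Y. and Kojima, F. (2015). Efficient matching under distributional constraints: Theory and applications. \textit{American Economic Review} 105.

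Kamada, Y. and Kojima, F. (2018). Stability and strategy-proofness for matching with constraints: A necessary and sufficient condition. \textit{Theoretical Economics} 13.

Kojima, F., Tamura, A. and Yokoo, M. (2018). Designing matching mechanisms under constraints: An approach from discrete convex analysis. \textit{Journal of Economic Theory} 176.

Kominers, S. D. and S\"onmez, T. (2016). Matching with slot-specific priorities: Theory. \textit{Theoretical Economics} 11.

Kumano, T. and Kurino, M. (2022). Quota adjustment process. Keio-IES Discussion Paper 2022-016.

Mayr, E. W. and Subramanian, A. (1992). The complexity of circuit value and network stability. \textit{Journal of Computer and System Sciences} 44.

McVitie, D. G. and Wilson, L. B. (1971). The stable marriage problem. \textit{Communications of the ACM} 14.

Ostrovsky, M. and Paes Leme, R. (2015). Gross substitutes and endowed assignment valuations. \textit{Theoretical Economics} 10.

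Robere, R. and Zuiddam, J. (2021). Amortized circuit complexity, formal complexity measures, and catalytic algorithms. \textit{Proceedings of FOCS 2021}.

Roth, A. E. and Sotomayor, M. (1990). \textit{Two-Sided Matching}. Cambridge University Press.

Seinsche, D. (1974). On a property of the class of $n$-colorable graphs. \textit{Journal of Combinatorial Theory, Series B} 16.

Subramanian, A. (1994). A new approach to stable matching problems. \textit{SIAM Journal on Computing} 23.

}
\end{document}
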